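# A Short Proof of the Half-Cross Inequalities for the Synchronization Bus Timetabling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Synchronization Bus Timetabling problem (SBT) asks for departure times that maximize the number of pairs of trips reaching a common node with a prescribed separation. Ibarra-Rojas, Fouilhoux, Kedad-Sidhoum and Rios-Solis strengthened its integer programming model with several families of valid inequalities. Their main theorem is the validity of the advanced half-cross inequalities when minimum headways are at least one minute. This note proves that theorem in a few lines, without case distinctions, for arbitrary positive minimum headways. The waiting time grows by at least the smaller minimum headway at each step along a half-cross, so only a bounded number of its values fit in the waiting window. The same argument gives the knapsack inequalities and extends to all monotone staircases.

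**Keywords:** bus timetabling; synchronization; mixed integer linear programming; valid inequalities.

## 1 Introduction

The planning of a bus network is usually split into line design, timetabling, vehicle scheduling and crew scheduling. The timetable determines how long passengers wait at transfers and whether buses of different lines bunch together. It is also the input of the last two stages, so good timetables have to be computed quickly.

Ceder, Golany and Tal (2001) maximize the number of simultaneous arrivals at transfer nodes. Eranki (2004) replaces simultaneity by a waiting window. Ibarra-Rojas and Rios-Solis (2012) formulate SBT, in which the trips of each line must also be nearly evenly spaced, as a mixed integer linear program (MILP).

The closest work is that of Ibarra-Rojas, Fouilhoux, Kedad-Sidhoum and Rios-Solis (2012), cited below as IFKR. They introduce the knapsack, half-cross and advanced half-cross inequalities (their Theorems 1, 2 and 3), together with two lifted families. Their Theorem 3 is the main validity result and is proved by contradiction. When the corner variable of the half-cross is zero, they count the synchronizations on its two arms separately. They then use extremal configurations to bound the latest arrival of one trip and the earliest arrival of another, and combine the two bounds. The case in which the corner variable is one is left to the reader. Their Theorem 2 has a separate proof of the same kind.

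A revised version appeared as Fouilhoux et al. (2016). I have seen only its abstract, so comparisons and theorem numbers refer to the 2012 text, whose proof is the only one I know.

The contribution of this note is to treat a half-cross as a single path along which the waiting time increases. The two arms, the extremal configurations, the corner cases and the one-minute hypothesis then play no role. Two ingredients have precedents. Counting well-separated numbers in an interval is how IFKR prove their knapsack inequalities; here the count is applied to waiting times instead of the arrival times of one line. Monotone paths in a grid also index the clique inequalities for aligning two sequences (Reinert et al., 1997; Kececioglu et al., 2000). The staircase inequalities of Section 2.3 have that known form when their right side is 1. No result from these papers is used in the proofs.

Section 1.1 recalls the model. Section 2 proves the inequalities based on headways, with the main theorem in Section 2.2. Section 3 derives the lifted inequalities, and Section 4 concludes.

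### 1.1 Synchronization Bus Timetabling Problem

Let $I$ be the set of lines. A line $i$ may synchronize with each line $j\in J(i)$ at the nodes of a set $B^{ij}$. The parameters are the following.

- $T$: length of the planning period.
- $f^i$: number of trips of line $i$.
- $t^i_b$: travel time of line $i$ from its depot to node $b$.
- $[w_b,W_b]$: waiting window at node $b$, with $w_b\le W_b$.
- $h^i$ and $H^i$: minimum and maximum headways of line $i$.

We assume throughout that $h^i>0$, since the inequalities involve division by $h^i$.

The real variable $X^i_p$ is the departure time of trip $p$ of line $i$. The binary variable $Y^{ij}_{pqb}$ records a synchronization of that trip with trip $q$ of line $j$ at node $b$. The corresponding *waiting time*, which may be negative, is

$$d^{ij}_{pqb}=(X^j_q+t^j_b)-(X^i_p+t^i_b).$$

The SBT MILP maximizes the sum of all variables $Y^{ij}_{pqb}$ subject to

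$$X^i_1\le H^i,\qquad T-H^i\le X^i_{f^i}\le T, \tag{1}$$

$$h^i\le X^i_{p+1}-X^i_p\le H^i, \tag{2}$$

$$w_b-M(1-Y^{ij}_{pqb})\le d^{ij}_{pqb}\le W_b+M(1-Y^{ij}_{pqb}), \tag{3}$$

for all admissible indices, where $M$ is a large constant. An inequality is *valid* if every feasible solution satisfies it.

## 2 Valid Inequalities Based on Headways

Fix $i\in I$, $j\in J(i)$ and $b\in B^{ij}$. Abbreviate $Y_{pq}=Y^{ij}_{pqb}$ and $d_{pq}=d^{ij}_{pqb}$, and let $L=W_b-w_b$. We view $(p,q)$ as a cell of an $f^i\times f^j$ matrix, with row 1 at the top and column 1 on the left.

In a feasible solution, (2) shows that a step **up** or a step **right** increases the waiting time:

$$d_{p-1,q}-d_{pq}=X^i_p-X^i_{p-1}\ge h^i,\qquad d_{p,q+1}-d_{pq}=X^j_{q+1}-X^j_q\ge h^j. \tag{4}$$

Constraint (3) gives

$$Y_{pq}=1\ \Longrightarrow\ d_{pq}\in[w_b,W_b]. \tag{5}$$

Nothing else about the model is needed.

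### 2.1 Knapsack Inequalities

Let $R=1+\lfloor L/h^j\rfloor$ and $C=1+\lfloor L/h^i\rfloor$. The knapsack inequalities bound the sum of each row $p$ and of each column $q$:

$$\sum_{q'=1}^{f^j}Y_{pq'}\le R,\qquad\qquad \sum_{p'=1}^{f^i}Y_{p'q}\le C. \tag{6}$$

**Theorem 1** (IFKR, Theorem 1). *Inequalities (6) are valid for the SBT MILP.*

*Proof.* By (4), the waiting times in a row are pairwise at least $h^j$ apart. If $k$ variables of the row equal one, then (5) gives $(k-1)h^j\le L$, so $k\le R$. For a column, replace $h^j$ by $h^i$. ∎

### 2.2 Half-Cross Inequalities

The advanced half-cross inequalities with corner $(p,q)$ are

$$Y_{pq}+\sum_{q'>q}Y_{pq'}+\sum_{p'>p}Y_{p'q}\le 1+\max\left\{\left\lfloor\frac{L}{h^j}\right\rfloor,\left\lfloor\frac{L}{h^i}\right\rfloor\right\}, \tag{7}$$

$$Y_{pq}+\sum_{q'<q}Y_{pq'}+\sum_{p'<p}Y_{p'q}\le 1+\max\left\{\left\lfloor\frac{L}{h^j}\right\rfloor,\left\lfloor\frac{L}{h^i}\right\rfloor\right\}. \tag{8}$$

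Figure 1 shows that each left side can be traversed using only steps up and right.

```
   .  .  .  .  .        .  .  4  .  .        .  .  .  7  8
   .  .  3  4  5        1  2  3  .  .        .  4  5  6  .
   .  .  2  .  .        .  .  .  .  .        2  3  .  .  .
   .  .  1  .  .        .  .  .  .  .        1  .  .  .  .

        (a)                  (b)                  (c)
```

*Figure 1: Cells numbered by increasing waiting time. Panels (a) and (b) show the half-crosses of (7) and (8) with corner $(2,3)$. Panel (c) shows a general staircase.*

**Theorem 2** (IFKR, Theorem 3, without the one-minute hypothesis). *For all positive minimum headways, inequalities (7) and (8) are valid for the SBT MILP.*

*Proof.* Take a feasible solution and let $h=\min\{h^i,h^j\}$, so that both right sides equal $1+\lfloor L/h\rfloor$. Traverse the cells of (7) by going up from $(f^i,q)$ to $(p,q)$ and then right to $(p,f^j)$. Traverse those of (8) by going right from $(p,1)$ to $(p,q)$ and then up to $(1,q)$.

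By (4), every step increases the waiting time by at least $h$. So if $k$ of the visited variables equal one, their $k$ waiting times are pairwise at least $h$ apart. By (5), they lie in an interval of length $L$. Hence $(k-1)h\le L$, that is, $k\le 1+\lfloor L/h\rfloor$. ∎

The ordinary half-cross inequalities have the same left sides as (7) and (8), with right side $R+C-1$. The right side of (7) and (8) is $\max\{R,C\}$, which is at most $R+C-1$ because $R,C\ge1$. Thus Theorem 2 of IFKR follows as well.

### 2.3 Staircase Inequalities

The proof above does not depend on how often the path turns. Call a set $P$ of cells a *staircase* if it can be traversed by unit steps up and right. The associated inequality is

$$\sum_{(p,q)\in P}Y_{pq}\le\max\{R,C\}. \tag{9}$$

**Theorem 3.** *For all positive minimum headways and every staircase $P$, inequality (9) is valid for the SBT MILP.*

*Proof.* The second paragraph of the proof of Theorem 2 applies word for word to the traversal of $P$. ∎

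In general, (9) does not follow from (6)–(8) and the bounds $0\le Y\le1$. Suppose that $R=C=1$, $f^i\ge2$ and $f^j\ge3$. Give the value $1/3$ to the four cells of the staircase

$$(2,1),\ (2,2),\ (1,2),\ (1,3),$$

and zero to all other cells. No union of one row and one column contains all four cells, so (6)–(8) hold. The left side of (9), however, equals $4/3$.

## 3 Lifting Inequalities

Let $y$ be a synchronization variable. Let $E^y$ be any set of synchronization variables that vanish in every feasible solution with $y=1$. IFKR compute such sets by propagating time windows, but only this defining property matters here.

Write any one of the inequalities (6)–(9), for any pair of lines and any common node, as $\sum_{z\in S}z\le K$. Its lifted form is

$$\sum_{z\in S\cap E^y}z\le K(1-y). \tag{10}$$

**Theorem 4.** *For all positive minimum headways and every such set $E^y$, inequality (10) is valid for the SBT MILP.*

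*Proof.* If $y=1$, both sides are zero. If $y=0$, the left side is at most $\sum_{z\in S}z$, which is at most $K$ by Theorems 1–3. ∎

Starting from (6) gives the "fix-sync" inequalities of IFKR. Starting from (7) or (8) gives their "fix-sync1" inequalities.

## 4 Conclusions

The validity of the five families of IFKR rests on one fact: the waiting time increases by at least a minimum headway at every step up or right in the matrix of trip pairs. This proves their main theorem directly for all positive minimum headways, and extends it from half-crosses to staircases. No computational experiments were performed, and it remains to be tested whether the staircase inequalities improve the bounds or running times of the full model.
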